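\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Mk}{\mathcal M_\kappa}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\artanh}{artanh}
\title{The Longest Feedback Cycle Sets the Complexity of Preset Decentralized Gradient Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In many multi-agent algorithms, each agent moves its own variables by a linear combination of its own past partial gradients, with coefficients fixed in advance. We call such schemes \emph{preset}. Gradient play, extragradient and momentum methods are examples, as is the mean recursion of the derivative-free algorithm DSPG. These methods are usually analyzed under a stability or monotonicity assumption. We determine what they can achieve under nondegeneracy alone. Consider quadratic objectives in a fixed dimension, with exact partial gradients whose joint Jacobian has singular values in $[1/\kappa,1]$. We prove that the best preset scheme needs $\kappa^{\ell}\log(1/\varepsilon)$ iterations in the worst case, up to a factor polylogarithmic in $\kappa$. Here $\ell$ is the length of the longest directed cycle in the agents' interaction graph. For unrestricted general-sum games, the exponent is thus the number of players. The lower bound allows unlimited memory, negative step-sizes and randomization. The upper bound comes from an explicit scheme with memory, which extends to nonlinear problems whose Jacobian is Lipschitz and obeys the same bounds everywhere. Finally, we give an application to DSPG over erasure channels.
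\end{abstract}

\section{INTRODUCTION}

Suppose that each of $d$ agents controls a block $x(i)$ of a joint variable $x$ and has a private objective $F_i(x)$. A common minimizer of the objectives, or more generally a Nash equilibrium, is a zero of
\[
h(x)=\big(\nabla_{x(1)}F_1(x),\ldots,\nabla_{x(d)}F_d(x)\big).
\]
Agent $i$ observes only the $i$-th block of $h$ and moves only the $i$-th block of $x$. We ask how quickly the agents can find a nondegenerate zero of $h$, if the hyper-parameters of their algorithm are chosen in the best possible way.

\subsection{DSPG and Preset Gradient Methods}

Our starting point is Ramaswamy's DSPG algorithm \cite{dspg}, in which each agent estimates its block of $h$ by simultaneous perturbations \cite{spall}, using delayed information. Its analysis assumes that the iterates are bounded and that the mean dynamics are globally stable. The rate of convergence is left open.

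The existence of a common minimizer does not imply this stability. Take $F_i(x)=\frac12x^TA_ix$ with the positive definite matrices
\[
A_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad
A_2=\begin{pmatrix}5&2\\2&1\end{pmatrix}.
\]
Then $h(x)=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)x$, and the common minimizer is a saddle of $\dot x=-h(x)$. In fact every matrix with positive diagonal arises in this way (Section~\ref{sec_dspg}).

Optimal rates are well understood when $h$ has more structure. In terms of a condition number $\kappa$, the iteration count is of order $\sqrt\kappa\log(1/\varepsilon)$ for strongly convex minimization; see \cite{as} for methods with preset coefficients. It is of order $\kappa\log(1/\varepsilon)$ for bilinear zero-sum and strongly monotone games \cite{azizian,ibrahim}. Shugart and Altschuler \cite{sa} attain optimal rates on quadratic convex-concave problems by using preset step-sizes that are sometimes negative. For centralized adaptive solvers in high dimension, lower bounds of order $\kappa\log(1/\varepsilon)$ are proved in \cite{dem}.

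For general-sum games, the closest results concern whether convergence is possible. Hart and Mas-Colell \cite{hmc} prove an impossibility theorem for stationary uncoupled dynamics. Toonsi and Shamma \cite{ts} show that each regular, completely mixed equilibrium is locally stabilized by some uncoupled dynamics with memory, but that no single dynamics in their time-invariant class works for all games. The many-player lower bounds of \cite{ibrahim} are at most linear in the condition number. To our knowledge, the optimal dependence on $\kappa$ has not been determined for general-sum problems.

\subsection{Our Contributions}

Fix the total dimension, and let $\ell$ be the length of the longest directed cycle in the interaction graph.

\begin{itemize}
\item[(a)] On quadratic problems with condition number at most $\kappa$ and exact partial gradients, \emph{the optimal preset scheme takes $\kappa^\ell\log(1/\varepsilon)$ iterations}, up to a factor polylogarithmic in $\kappa$ (Theorems~\ref{thm_upper} and~\ref{thm_lower}). No stability assumption is made.
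\item[(b)] The upper bound extends to nonlinear $h$ with a Lipschitz, bounded and uniformly nonsingular Jacobian, given a bound on the initial residual and at the price of an initial damped phase (Theorem~\ref{thm_nonlinear}).
\item[(c)] For positive definite quadratics with a common minimizer and $\ell\ge2$, erasure channels with success probability $p_c$ force any preset tuning of DSPG to use order $\kappa^\ell p_c^{-1}\log(1/\varepsilon)$ time slots. A variant with memory, averaged perturbations and knowledge of the channel outcomes attains this up to logarithms (Theorem~\ref{thm_dspg}).
\end{itemize}

Two general-sum players therefore need about $\kappa^2$ iterations, and $d$ fully interacting players need about $\kappa^d$. Agents that pool their observations act as one agent and need about $\kappa$. The larger exponent is entirely a cost of decentralization.

The lower bound rests on a symmetry. A preset scheme cannot detect the units in which an agent measures its variables, so its spectrum depends only on products of Jacobian entries around cycles. Such a product can be as small as $\kappa^{-\ell}$ and still matter. The main work is the upper bound. There the agents send numbers backwards along an edge by sending them forwards around a cycle. This is expensive for weak edges, so the scheme is arranged to use weak edges rarely.

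Several ingredients have precedents. Signalling through a plant by time-varying feedback appears in \cite{am}, and preset probing combined with polynomial approximation of an inverse gain appears in \cite{miller}. Our normal form is a constrained version of matrix balancing \cite{osborne}. The multilevel step is similar in spirit to gradient sliding \cite{lan}, and the final contraction is the maximum-norm argument of \cite{cm}. Cyclic shifts are classical hard examples for Krylov methods \cite{nrt}, and the potential theory we use is standard \cite{dtt,ransford}.

\section{THE PROBLEM SETUP}\label{sec_setup}

The $n$ coordinates of $x$ are divided among the $d$ agents, each of which owns at least one. Let $o(a)$ be the owner of coordinate $a$. The \emph{interaction graph} $G$ is a directed graph on the agents that contains all loops. An arc $j\to i$ means that agent $i$'s block of $h$ may depend on $x(j)$. Let $\ell\in\{1,\ldots,d\}$ be the largest length of a simple directed cycle in $G$.

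For $\kappa\ge2$, let $\Mk$ be the set of real $n\times n$ matrices such that
\[
\|M\|\le1,\qquad \|M^{-1}\|\le\kappa,\qquad M_{ab}=0\ \text{ unless } o(b)\to o(a)\text{ is in }G.
\]
Norms are Euclidean unless indicated, and $\rho$ denotes the spectral radius. Except in Section~\ref{sec_nonlinear}, the objectives are quadratic and $h(x)=M(x-x^*)$, with $M\in\Mk$ and $x^*$ unknown.

A \emph{preset scheme} with $N$ iterations is a recursion
\begin{equation}\label{eq_scheme}
x_k=x_0-\sum_{k'<k}\Gamma_{k,k'}\,h(x_{k'}),\qquad 1\le k\le N,
\end{equation}
where each $\Gamma_{k,k'}$ is a real block diagonal matrix with one block per agent. These matrices may depend on $G$, the block sizes, $\kappa$ and $N$. They may not depend on $h$ or on the observations. The output satisfies
\begin{equation}\label{eq_R}
x_N-x^*=R(M)(x_0-x^*),\qquad R(M)=I-P(M)M,
\end{equation}
where $P$ has polynomial entries and $R$ has degree at most $N$. The scheme has \emph{accuracy} $\varepsilon$ if $\|R(M)\|\le\varepsilon$ for all $M\in\Mk$.

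An \emph{edge} is a position $e=(a,b)$ allowed by $G$, viewed as an arrow from agent $o(b)$ to agent $o(a)$. A \emph{cycle} $C$ is a directed cycle of edges that visits no agent twice, so it has at most $\ell$ edges. Its \emph{weight} is $w_C=\prod_{e\in C}M_e$.

A \emph{rescaling} is a map $M\mapsto S^{-1}MS$, where $S$ is diagonal and equals a nonzero scalar $s_i$ on the coordinates of agent $i$. Rescalings preserve cycle weights. Since $S$ commutes with every $\Gamma_{k,k'}$,
\begin{equation}\label{eq_cov}
R(S^{-1}MS)=S^{-1}R(M)S.
\end{equation}

\section{THE ALGORITHM}\label{sec_alg}

\textbf{Conventions.} The letter $K$ denotes constants that depend only on $n$ and may change from line to line. Fix $\alpha\in(0,1)$ sufficiently small in terms of $n$; the constants $K$ do not depend on $\alpha$. Set
\[
\theta=\alpha/\kappa,\qquad \nu=\sqrt\alpha/\kappa,\qquad \eta=\theta^\ell/48,\qquad \Lambda=48\cdot2^d .
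\]
Let $m$ be the least integer with $\tau:=4^{-m}\le\theta^{4n}$. Then $m\ge2n$ and $m=O(\log\kappa)$. The notation $\Ot$ hides a constant and a power of $\log(2\kappa)$, both depending only on $n$.

\subsection{Computing with Edges}

Suppose agent $o(b)$ holds a number $z$ that is a fixed linear combination of its observations. After one query, agent $o(a)$ can hold
\begin{equation}\label{eq_edge}
M_{ab}z=h_a(x_0+z\mathbf e_b)-h_a(x_0),
\end{equation}
where $\mathbf e_b$ is a unit coordinate vector. This query has the form \eqref{eq_scheme}.

A polynomial $f(M)$ is \emph{computable from $j$ to $i$ at cost $N$} if a number $z$ held by agent $j$ can be turned into $f(M)z$ held by agent $i$, using at most $N$ such multiplications and fixed local linear combinations. If $i=j$, we call $f$ \emph{local at $i$}. A matrix is \emph{computable} if it can be applied in this way to a vector whose coordinates are held by their owners.

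Costs add under sums and compositions. The cost of a matrix is at most the sum of the costs of its entries, and each entry costs no more than the matrix. Computable matrices satisfy \eqref{eq_cov}. By Horner's rule, a polynomial $g(w_C)$ is local at each agent of $C$, at cost at most $d\deg g$.

A walk that may traverse edges in either direction has a \emph{monomial}: the product of $M_e$ over its forward steps and $1/M_e$ over its backward steps. Below, ``connected'' ignores directions.

\begin{lemma}\label{lem_transport}
Let $\mathcal D$ be a connected set of edges, or a single agent. Let $\mathcal C$ be a family of cycles, each passing through an agent of $\mathcal D$, that together contain all edges of $\mathcal D$. Let the polynomials $g_C(w)$, $C\in\mathcal C$, be divisible by $w^{2m}$, and let each of $f_1,\ldots,f_q$ be local at some agent of $\mathcal D$. If $Y$ is the monomial of a walk in $\mathcal D$ from $j$ to $i$ of length at most $2d$, then
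\[
Y\,f_1\cdots f_q\prod_{C\in\mathcal C}g_C(w_C)
\]
is computable from $j$ to $i$ at cost $K(1+\sum_C\deg g_C)+\sum_k\operatorname{cost}(f_k)$.
\end{lemma}

\begin{proof}
Precede the walk by a tour that traverses each edge of a spanning tree of $\mathcal D$ once in each direction. The monomial is unchanged, all agents of $\mathcal D$ are visited, and the length is at most $4d\le2m$.

Replace each backward step along an edge $e$ by the remainder of a cycle $C\in\mathcal C$ containing $e$. This multiplies by $w_C/M_e$ instead of $1/M_e$. The resulting directed walk has weight $Y\prod_Cw_C^{k_C}$, with $k_C\le2m$. On visiting a suitable agent, apply each $f_k$ and each polynomial $g_C(w_C)/w_C^{k_C}$ once.
\end{proof}

We also need polynomials that test whether a cycle weight is large or small.

\begin{lemma}\label{lem_cutoff}
There are polynomials $\phi_\omega$ $(0<\omega\le1)$ and $\psi_\omega$ $(\omega>0)$, of degree $O(m/\omega)$, that map $[-1,1]$ into $[0,1]$ and satisfy there
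\begin{align*}
\phi_\omega(w)&\ge1-\tau\ \text{ if }|w|\ge\omega, & \phi_\omega(w)&\le(24|w|/\omega)^{2m},\\
\psi_\omega(w)&\ge1-\tau\ \text{ if }|w|\le\omega, & \psi_\omega(w)&\le(24\omega/|w|)^{2m}.
\end{align*}
In particular, $w^{2m}$ divides $\phi_\omega$. Also $\phi_\omega\le\tau$ when $|w|\le\omega/48$, and $\psi_\omega\le\tau$ when $|w|\ge48\omega$.
\end{lemma}

\begin{proof}
Choose an odd integer $r\in[4/\omega,6/\omega]$ and let $\sigma(w)=\sin(r\arcsin w)/(rw)$. This is a polynomial with $|\sigma|\le\min\{1,1/(r|w|)\}$. It is the average of $\cos(2j\arcsin w)$ over the integers $|j|\le(r-1)/2$, so $1-\sigma\le r^2w^2/6$. Thus $q=1-\sigma^2$ lies in $[0,1]$, and
\[
4q\le(12w/\omega)^2,\qquad 4(1-q)\le\big(\omega/(2w)\big)^2 .
\]
Put $\phi_\omega=\sum_{j\ge m}\binom{2m-1}{j}q^j(1-q)^{2m-1-j}$. Then $\phi_\omega\le(4q)^m$ and $1-\phi_\omega\le(4(1-q))^m$. Take $\psi_\omega=1-\phi_{24\omega}$ if $\omega\le1/24$, and $\psi_\omega=1$ otherwise.
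\end{proof}

\subsection{Labels and Reversed Edges}

The algorithm tries out a list of rough descriptions of $M$. A \emph{label} $(B,\mathcal A,E,\mu)$ consists of:
\begin{itemize}
\item[(i)] a nonempty set $B$ of agents;
\item[(ii)] a family $\mathcal A$ of cycles inside $B$ whose union is connected and spans $B$ (it may be empty if $|B|=1$);
\item[(iii)] a set $E$ of edges inside $B$, each lying on a cycle contained in $E$;
\item[(iv)] a power of two $\mu_e\in[\theta,1]$ for each $e\in E$.
\end{itemize}
There are at most $K\log^{n^2}(2/\theta)$ labels. For the other edges inside $B$ put $\mu_e=\theta$. For a cycle inside $B$ put $\omega_C=\prod_{e\in C}\mu_e$, so that $\omega_C\ge\theta^\ell$. We write $M_{BB}$ for the principal submatrix on the coordinates owned by $B$.

Fix a label. Ignoring directions, fix a spanning forest of $E$ of maximum total $\mu$. If $M_e\neq0$ for all $e\in E$, there is a rescaling $\hat M=S^{-1}MS$ with $\hat M_f=\mu_f$ on every forest edge. We call it a \emph{forest rescaling}, and write $\hat X=S^{-1}XS$ for other matrices as well. It is unique up to one scalar per tree. For agents $i,j$ in the same tree, $s_i/s_j$ is a constant times the monomial of the forest path from $j$ to $i$.

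For $e\in E$, let $\mathcal D_e$ be the connected component of $\{f\in E:\mu_f\ge\mu_e\}$ that contains $e$. By maximality, it contains the forest path between the ends of $e$. Let $\mathcal C_e$ be the family of cycles in $E$ that use an edge of $\mathcal D_e$. Then
\begin{equation}\label{eq_heavy}
\omega_C\ge\mu_e\,\theta^{\ell-1}\qquad\text{for all }C\in\mathcal C_e .
\end{equation}
Define
\[
\chi_C=\phi_{\omega_C/\Lambda}(w_C)\,\psi_{\Lambda\omega_C}(w_C),\qquad \chi_e=\prod_{C\in\mathcal C_e}\chi_C .
\]
For an edge $e=(a,b)\in E$ from $j$ to $i$, put
\[
W_{ab}=\chi_eM_e,\qquad W^\dagger_{ba}=\chi_eM_e\,(s_j/s_i)^2 .
\]
The matrices $W$ and $W^\dagger$ have the size of $M_{BB}$, and their other entries are zero.

\begin{lemma}\label{lem_reverse}
The entries $W_{ab}$ and $W^\dagger_{ba}$ are polynomials, computable at cost $\Ot(\kappa^{\ell-1}/\mu_e)$. If the entries of $M$ lie in $[-1,1]$ and are nonzero on $E$, then
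\[
\hat W^\dagger=\hat W^T,\qquad |\hat W_e|\le K_0\mu_e,
\]
where $K_0\ge1$ depends only on $n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem_transport} to $\mathcal D_e$ and $\mathcal C_e$. For $W^\dagger_{ba}$, the walk goes from $i$ to $j$ in the forest, returns along $e$, and goes to $j$ in the forest again. The cost follows from \eqref{eq_heavy}. Both $\hat W_{ab}$ and $\hat W^\dagger_{ba}$ equal $\chi_eM_es_j/s_i=\chi_e\hat M_e$.

The bound is clear for forest edges. Otherwise, follow $e$ and then the forest path back to its start. Let $D_+$ and $D_-$ be the sets of edges traversed forwards and backwards. Both lie in $\mathcal D_e$, and
\[
\frac{\hat M_e}{\mu_e}=\frac{\prod_{f\in D_+}M_f/\mu_f}{\prod_{f\in D_-}M_f/\mu_f}.
\]
Regard $D_+$ and $D_-$ as unit flows. They have the same net outflow at every agent. Choose a nonnegative integer flow $\Phi$ on $E$, of least total size, such that $D_++\Phi$ is a circulation. One exists by (iii). Then $D_-+\Phi$ is a circulation too.

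By minimality, $\Phi$ contains no cycle. So in any decomposition of $D_\pm+\Phi$ into cycles, every cycle uses a unit of $D_\pm$. These cycles therefore belong to $\mathcal C_e$, and each decomposition has at most $d$ of them. Multiplying the numerator and denominator above by the factors of $\Phi$ gives
\[
\hat M_e/\mu_e=\prod_{C\in\mathcal C_e}(w_C/\omega_C)^{k_C},\qquad |k_C|\le d .
\]
Finally, Lemma~\ref{lem_cutoff} gives $\chi_C|w_C/\omega_C|^k\le(24\Lambda)^{|k|}$ whenever $|k|\le2m$.
\end{proof}

Note that Lemma~\ref{lem_reverse} holds even when the label describes $M$ badly.

\subsection{Bounding the Cost of a Regularized Inverse}

With a transpose available, an accelerated method for the normal equations would use each edge about $\kappa$ times. This could cost $\kappa^{\ell+1}$. The next construction uses edge $e$ only $\Ot(\kappa\mu_e)$ times.

\begin{lemma}\label{lem_inverse}
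For each label there is a matrix $Q$, computable at cost $\Ot(\kappa^\ell)$, such that for all $M$ as in Lemma~\ref{lem_reverse},
\[
\|\hat Q-Q_0\|\le\alpha,\qquad\text{where } Q_0=\hat W^T(\nu^2I+\hat W\hat W^T)^{-1}.
\]
Moreover, $|\det Q|\le\nu^{-n}$ whenever the entries of $M$ lie in $[-1,1]$.
\end{lemma}

\begin{proof}
If $E$ is empty, take $Q=0$. Otherwise, give each coordinate a second copy with the same owner, and set
\[
H=\begin{pmatrix}0&W\\-W^\dagger&0\end{pmatrix}.
\]
Number the edges of $E$ so that $\mu_1\ge\mu_2\ge\cdots$. Let $H_k$ consist of the two entries of $H$ belonging to edge $k$. All norms in this proof are taken after a forest rescaling, where $H_k$ is skew-symmetric and $\|H_k\|\le K_0\mu_k$. Put
\[
r_k=\max\{2K_0\mu_k,\nu\},\qquad J_k(r)=\big(I+(H_1+\cdots+H_k)/r\big)^{-1}.
\]
Then $\|J_k(r)\|\le1$ and $J_0=I$. Since $\mu_k\ge\sqrt\alpha\,\nu$, the cost of $H_k$ is $\Ot(\kappa^{\ell-1}/r_k)$.

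We claim that for $\nu\le r\le r_k$ and $0<\delta\le1/2$, the matrix $J_k(r)$ has a computable approximation with error $\delta$, whose cost is $\kappa^{\ell-1}/r$ times a polynomial in $\log(\kappa/\delta)$. We use induction on $k$.

For $r=r_k$, we have
\[
J_k(r_k)=\sum_{j\ge0}\big(-J_{k-1}(r_k)H_k/r_k\big)^jJ_{k-1}(r_k),
\]
and the ratio of this series has norm at most $1/2$. It suffices to keep $O(\log(1/\delta))$ terms and to know $J_{k-1}(r_k)$ within $\delta/K$. For $k>1$, the induction hypothesis supplies this because $r_k\le r_{k-1}$.

For $r<r_k$, the Cayley transform $U=2J_k(r_k)-I$ is orthogonal, and
\[
J_k(r)=\frac{1-q}{2}\,(I+U)\sum_{j\ge0}q^jU^j,\qquad q=\frac{r_k-r}{r_k+r}.
\]
It suffices to keep $L=O((r_k/r)\log(1/\delta))$ terms and to know $U$ within $\delta/(KL)$. Horner's rule applies $U$ only $O(L)$ times, and the factor $r_k$ cancels from the cost. There are at most $n^2$ induction steps, so the claim follows.

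For the last value of $k$, the lower left block of $J_k(\nu)$ is $\nu Q_0$ after rescaling. Take $\delta=\min\{\alpha\nu,1/2\}$, and divide that block of the approximation by $\nu$. This defines $Q$, at cost $\Ot(\kappa^{\ell-1}/\nu)=\Ot(\kappa^\ell)$.

Since $\|Q_0\|\le1/(2\nu)$, we get $|\det Q|=|\det\hat Q|\le\nu^{-n}$. By continuity, this also holds when some entries on $E$ vanish.
\end{proof}

\subsection{The Sweep}

A cycle \emph{crosses} $B$ if it visits both $B$ and its complement. For each label, define the test
\[
\lambda=\prod_{C\text{ inside }B}\psi_{\omega_C}(w_C)\ \prod_{C\subseteq E}\phi_{2^{-d}\omega_C}(w_C)\ \prod_{C\text{ crosses }B}\psi_\eta(w_C)\ \prod_{C\in\mathcal A}\phi_\eta(w_C).
\]
Define also
\begin{equation}\label{eq_X}
t=\lambda\det Q\,\det M_{BB},\qquad
X=\tfrac14\lambda^2(\det Q)^2\det M_{BB}\,\adj M_{BB},
\end{equation}
and extend $X$ by zeros to an $n\times n$ matrix. If $M_{BB}$ is invertible, the nonzero block of $X$ is $\frac14t^2M_{BB}^{-1}$.

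The matrix $X$ is computable at cost $\Ot(\kappa^\ell)$. To see this, expand the determinants and the adjugate over permutations. Each of the boundedly many terms of $X_{ab}$ is the weight of a directed walk from $o(b)$ to $o(a)$, times boundedly many factors that are local at agents of $B$. Each factor costs $\Ot(\kappa^\ell)$. Among them is $\phi_\eta(w_C)^2$ for every $C\in\mathcal A$. Hence Lemma~\ref{lem_transport}, with $\mathcal C=\mathcal A$, with $\mathcal D$ their union and with $Y=1$, makes the product of the factors local at $o(b)$.

\begin{algorithm}[ht]
\SetAlgoLined
\textbf{Initialization:} $v\leftarrow h(x_0)$ and $u\leftarrow0$\;
\For{each of $k$ sweeps}{
 \For{each label, in a fixed order}{
  $u\leftarrow u+X(v-Mu)$, with $X$ from \eqref{eq_X} and all products formed by \eqref{eq_edge}\;
 }
}
\textbf{Output:} $x_0-u$.
\caption{The preset scheme (each agent stores only its own blocks)}
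\end{algorithm}

One sweep costs $\Ot(\kappa^\ell)$ iterations. It multiplies the error by
\[
R_1(M)=\prod_{\text{labels}}(I-XM).
\]

\section{ANALYZING THE ALGORITHM}

We first rescale $M$ so that some labels describe it correctly. We then show that the correct labels make progress and that the others do almost no harm. The rescaling is used only in the analysis.

\subsection{A Normal Form}

Call an edge \emph{strong} if it lies on a cycle all of whose entries have modulus at least $\theta$. Say that $M$ is in \emph{normal form} if its entries have modulus at most $1$, those of $M^{-1}$ have modulus at most $\kappa$, and $|M_e|\le\theta$ on every edge that is not strong.

\begin{proposition}\label{prop_normal}
For every $M\in\Mk$, some limit of rescalings of $M$ is in normal form.
\end{proposition}

\begin{proof}
Consider the limits of rescalings of $M$ that satisfy the first two bounds. They all have the same determinant and form a nonempty compact set. Choose one that minimizes $\sum_e\max\{|M_e|,\theta\}$, and call it $M$ again.

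Suppose that an edge $e$ from $j$ to $i$ has $|M_e|>\theta$ and is not strong. Let $V$ be the set of agents reachable from $i$, including $i$, along entries of modulus at least $\theta$. Then $j\notin V$, and every entry leading out of $V$ has modulus less than $\theta$.

Setting these entries to zero gives a block triangular matrix $M'$. Since $\|M^{-1}\|\le n\kappa$ and $\|M-M'\|\le n\theta$, it is invertible and
\[
\|M^{-1}-M'^{-1}\|\le2n^3\kappa^2\theta<\kappa .
\]
The corresponding block of $M'^{-1}$ is zero. So in that block the entries of $M^{-1}$ have modulus strictly below $\kappa$.

A rescaling multiplies this block of both $M$ and $M^{-1}$ by $1+\delta$, and divides the opposite block by $1+\delta$. For small $\delta>0$, it preserves the two bounds and increases no term of the sum. It strictly decreases the term of $e$, which is a contradiction.
\end{proof}

Let $M$ be in normal form. Call $B$ \emph{closed} if no strong edge joins it to its complement. In that case the two off-diagonal blocks have entries of modulus at most $\theta$. Therefore
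\begin{equation}\label{eq_closed}
\|M_{BB}^{-1}\|\le2n\kappa,\qquad \|M_{BB}^{-1}M_{BB^c}\|_\infty\le K\alpha\le\tfrac12 .
\end{equation}

Partition the agents into the classes connected by cycles with $|w_C|>\eta$. Each class is closed, since a strong edge lies on a cycle with $|w_C|\ge\theta^\ell=48\eta$. For a class $B$, let $\mathcal A$ consist of its cycles with $|w_C|>\eta$, let $E$ consist of its strong edges, and choose $\mu_e$ with $\mu_e/2<|M_e|\le\mu_e$ on $E$. We call these labels \emph{correct}. Every agent belongs to one.

\begin{proposition}\label{prop_labels}
Let $M$ be in normal form.
\begin{itemize}
\item[(i)] If $\lambda\le\tau$, then $\|XM\|_\infty\le\tau$.
\item[(ii)] If $\lambda>\tau$, then $B$ is closed and $|t|\le2$.
\item[(iii)] If the label is correct, then $\lambda>\tau$ and $t\ge1/2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{eq_X} and Lemma~\ref{lem_inverse}, $\|XM\|_\infty\le K\tau^2\nu^{-2n}\le\tau$.

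(ii) Every factor of $\lambda$ exceeds $\tau$. By Lemma~\ref{lem_cutoff}, crossing cycles have $|w_C|<\theta^\ell$, so $B$ is closed. The same lemma gives
\begin{equation}\label{eq_pass}
|w_C|\le48\,\omega_C\ \text{ for $C$ inside $B$},\qquad |w_C|\ge\omega_C/\Lambda\ \text{ for }C\subseteq E .
\end{equation}
In particular, $M_e\neq0$ and $\chi_e\ge1-K\tau$ for all $e\in E$.

For $i\in B$, let $s_i'$ be the largest value of $\prod_e|M_e|/(48\mu_e)$ over directed walks in $B$ that end at $i$, including the empty walk. By \eqref{eq_pass}, this is finite. The rescaling $M'$ defined by these numbers satisfies $|M'_e|\le48\mu_e$ on all edges inside $B$. Each edge of $E$ lies on a cycle in $E$, so \eqref{eq_pass} also gives $|M'_e|\ge\mu_e/K$ on $E$.

A forest rescaling can therefore be reached from $M'$ by factors of modulus between $1/K$ and $K$. For this choice, $|\hat M_e|\le K\mu_e$ on all edges inside $B$. Hence
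\[
\|\hat M_{BB}\|\le K,\qquad \|\hat M_{BB}-\hat W\|\le K\theta .
\]
Together with Lemma~\ref{lem_inverse} and $\|Q_0\|\le1/(2\nu)$, this yields
\begin{equation}\label{eq_QM}
\|\hat Q\hat M_{BB}-Q_0\hat W\|\le K(\alpha+\theta/\nu)\le K\sqrt\alpha .
\end{equation}
The matrix $Q_0\hat W$ is symmetric. Its eigenvalues are $\sigma^2/(\sigma^2+\nu^2)\in[0,1]$, where $\sigma$ ranges over the singular values of $\hat W$. Since $t=\lambda\det(\hat Q\hat M_{BB})$, we obtain $|t|\le(1+K\sqrt\alpha)^n\le2$.

(iii) Every factor of $\lambda$ is at least $1-\tau$, so $\lambda\ge1-K\tau$. In the argument for (ii) we may now take $M'=M$. Then \eqref{eq_closed} gives $\|\hat M_{BB}^{-1}\|\le K\kappa$, and so every singular value of $\hat W$ is at least $1/(K\kappa)$. It follows that $\|Q_0\hat W-I\|\le K\alpha$. By \eqref{eq_QM}, $t\ge1-K\sqrt\alpha\ge1/2$.
\end{proof}

\subsection{Convergence Theorem}

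\begin{theorem}\label{thm_upper}
For every $G$, every $\kappa\ge2$ and every $0<\varepsilon\le1/2$, Algorithm~1 with a suitable number of sweeps is a preset scheme with accuracy $\varepsilon$ on $\Mk$. It uses at most
\[
c_n\,\kappa^\ell\,\log^{c_n}(2\kappa)\,\log(1/\varepsilon)
\]
iterations, where $c_n$ depends only on $n$.
\end{theorem}

\begin{proof}
First let $M$ be in normal form. Consider a label with $\lambda>\tau$, and put $s=t^2/4\in[0,1]$. The factor $I-XM$ leaves $z_{B^c}$ unchanged and replaces $z_B$ by
\[
(1-s)z_B-sM_{BB}^{-1}M_{BB^c}z_{B^c}.
\]
If $\|z\|_\infty\le1$, then by \eqref{eq_closed} the new coordinate $a$ of this block has modulus at most $(1-s)|z_a|+s/2$. So these factors are nonexpansive in the maximum norm, and a coordinate of modulus at most $31/32$ keeps that bound. Every coordinate is updated by a correct label, for which $s\ge1/16$. The product of these factors therefore has maximum norm at most $31/32$.

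Every other factor is within $\tau$ of the identity. There are at most $K\log^{n^2}(2/\theta)$ of them, and $\tau\le\theta^{4n}$. For small $\alpha$, inserting them changes the product by at most $1/64$. Thus
\[
\rho(R_1(M))\le63/64 .
\]
By \eqref{eq_cov}, continuity and Proposition~\ref{prop_normal}, this holds for every $M\in\Mk$.

It remains to pass from the spectral radius to the norm. For $M\in\Mk$ we have $\|X\|\le K\nu^{-2n}$, so $\log(1+\|R_1\|)=\Ot(1)$. Write the Schur form of $R_1$ as a diagonal matrix plus a strictly triangular one. Any product containing $n$ strictly triangular factors vanishes. Hence, for $k\ge n$,
\[
\|R_1^k\|\le(1+2k\|R_1\|)^n(63/64)^{k-n}.
\]
This is at most $\varepsilon$ for some $k=\Ot(1)+O(\log(1/\varepsilon))$, uniformly on $\Mk$.
\end{proof}

\subsection{The Matching Lower Bound}

We use two standard facts from \cite{ransford}. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem). A subharmonic function that is bounded above is at most the integral of its upper boundary values against harmonic measure.

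\begin{lemma}\label{lem_potential}
Let $b>0$, $0<\xi\le1/2$ and $p_0\in(-\xi b,\xi b)$. There is a probability measure $\pi$ on $\Sigma=[-b,-\xi b]\cup[\xi b,b]$ with the following property. Let $Z(p)$ be a square matrix polynomial with $\rho(Z(p_0))\ge1$, and suppose that $\rho(Z(p))=O(|p|^D)$ as $p\to\infty$ in $\mathbb C$, where $D\ge0$. Then
\[
\int\rho(Z(p))\,d\pi(p)\ge\exp(-\tfrac43\xi D).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be harmonic measure at $p_0$ for the complement of $\Sigma$ in the Riemann sphere. Let $g$ be the Green function of that domain with pole at infinity. Then $g(p)$ is half the Green function of $[\xi^2b^2,b^2]$ evaluated at $p^2$. Hence
\[
g(p_0)\le g(0)=\artanh\xi\le\tfrac43\xi .
\]
The function $\log\rho(Z)-Dg$ is subharmonic off $\Sigma$ and bounded above, so its singularity at infinity is removable. Since $g$ vanishes on $\Sigma$,
\[
-Dg(p_0)\le\log\rho(Z(p_0))-Dg(p_0)\le\int\log\rho(Z)\,d\pi .
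\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm_lower}
Let $\kappa\ge2$ and $0<\varepsilon<1$. Consider a preset scheme with $N$ iterations, whose coefficients may be random with a law that does not depend on the problem. If $\mathbb E\|R(M)\|\le\varepsilon$ for every $M\in\Mk$, then
\[
N\ge\tfrac34\,\ell\,\kappa^\ell\log(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
Choose one coordinate from each agent on a longest cycle of $G$. On these coordinates, let $M(p)$ be the cyclic shift along that cycle with weights $p,1,\ldots,1$. On the other coordinates, let it be the identity. Put $Z(p)=R(M(p))$.

The matrix $M(0)$ is singular, so \eqref{eq_R} shows that $Z(0)$ has the eigenvalue $1$. For $p\ne0$, a complex rescaling makes all $\ell$ weights equal to an $\ell$-th root of $p$. By \eqref{eq_cov} and $\deg R\le N$, it follows that $\rho(Z(p))=O(|p|^{N/\ell})$.

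For real $p$ with $\kappa^{-\ell}\le|p|\le1$, a real rescaling gives all weights the modulus $|p|^{1/\ell}$. The resulting matrix lies in $\Mk$, so $\mathbb E\rho(Z(p))\le\varepsilon$.

Apply Lemma~\ref{lem_potential} to each realization of the coefficients, with $b=1$, $\xi=\kappa^{-\ell}$, $p_0=0$ and $D=N/\ell$. Taking expectations gives $\varepsilon\ge\exp\big(-4N/(3\ell\kappa^\ell)\big)$.
\end{proof}

\begin{remark}
The proof uses only the form \eqref{eq_R}, the symmetry \eqref{eq_cov} and the degree of $R$. So the same bound holds for the number of rounds when each round may contain any finite number of parallel queries.
\end{remark}

\section{NONLINEAR OBJECTIVES}\label{sec_nonlinear}

Algorithm~1 applies an approximate inverse of the Jacobian. Combined with the usual damping argument, it gives a preset Newton method.

\begin{theorem}\label{thm_nonlinear}
Let $\beta,r_0>0$ and $0<\varepsilon\le1/2$. There is a preset scheme, whose coefficients may also depend on $\beta$ and $r_0$, with
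\[
N=\Ot\big(\kappa^\ell\,(\kappa^2\beta r_0+\log(1/\varepsilon))\big)
\]
iterations and the following property. Suppose that $Dh$ is $\beta$-Lipschitz, that $Dh(x)\in\Mk$ for every $x\in\mathbb R^n$, and that $\|h(x_0)\|\le r_0$. Then $h$ has a unique zero $x^*$, and
\[
\|h(x_N)\|\le\varepsilon r_0,\qquad \|x_N-x^*\|\le\kappa\varepsilon r_0 .
\]
\end{theorem}

\begin{proof}
By Hadamard's global inverse function theorem, $h$ is a diffeomorphism of $\mathbb R^n$ with $\kappa$-Lipschitz inverse. It remains to reduce the residual.

Theorem~\ref{thm_upper} with accuracy $1/(8\kappa)$ gives a matrix $P$, computable at cost $\Ot(\kappa^\ell)$, with $\|I-MP(M)\|\le1/8$ on $\Mk$. At a point $x$, write $M=Dh(x)$ and $v=h(x)$, and assume $\|v\|\le r_0$. Run the program for $Pv$ with \eqref{eq_edge} replaced by
\[
\big(h_a(x+\zeta z\mathbf e_b)-h_a(x)\big)/\zeta .
\]
This number has modulus at most $|z|$ and differs from $M_{ab}z$ by at most $\beta\zeta z^2/2$. The program is finite, so its output $u$ satisfies $\|u-Pv\|\le K'\beta\zeta\|v\|^2$, where $K'$ depends only on the program. Fix $\zeta>0$ with $K'\beta\zeta r_0\le1/8$. Then
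\[
\|Mu-v\|\le\|v\|/4,\qquad \|u\|\le2\kappa\|v\| .
\]
For $0<\gamma\le1$, Taylor's formula gives
\[
\|h(x-\gamma u)\|\le\big(1-\tfrac34\gamma+2\beta\kappa^2\gamma^2\|v\|\big)\|v\|.
\]
Use the preset step-sizes $\gamma_k=\min\{1,1/(8\beta\kappa^2r_k)\}$, where $r_{k+1}=(1-\gamma_k/2)r_k$. By induction, the residual after $k$ such steps is at most $r_k$. While $\gamma_k<1$, the bound $r_k$ falls by $1/(16\beta\kappa^2)$ per step. Afterwards it halves at each step. All queries have the form \eqref{eq_scheme}.
\end{proof}

\section{DSPG OVER ERASURE CHANNELS}\label{sec_dspg}

We return to the problems used in the experiments of \cite{dspg}. Each agent owns one coordinate and has
\[
F_i(x)=\tfrac12(x-x^*)^TA_i(x-x^*),\qquad A_i\text{ positive definite}.
\]
Row $i$ of $M$ is row $i$ of $A_i$, and we assume $M\in\Mk$. Every $M$ with positive diagonal occurs: if $m_i^T$ is its $i$-th row, take
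\begin{equation}\label{eq_A}
A_i=m_im_i^T/M_{ii}+\sum_{j\ne i}\mathbf e_j\mathbf e_j^T .
\end{equation}

The agents share a clock and know $x_0$. In each time slot, each ordered pair of agents has a channel that delivers the sender's current coordinate with probability $p_c$, independently of everything else. Let $y_k^i$ consist of agent $i$'s own coordinate and the latest values it has received. For a constant $c>0$ and a fresh uniform sign vector $\Delta$, the DSPG estimator is
\[
\hat g_k(i)=\frac{F_i(y_k^i+c\Delta)-F_i(y_k^i-c\Delta)}{2c\,\Delta(i)}.
\]
Its average over all $2^d$ sign vectors is exactly $h_i(y^i_k)$. We call this average the \emph{averaged estimator}. With either estimator, consider the rules
\begin{equation}\label{eq_dspg}
x_k(i)=x_0(i)-\sum_{k'<k}\gamma_{k,k'}(i)\,\hat g_{k'}(i).
\end{equation}
The real coefficients may depend on the past outcomes of all channels, but not on the objectives, the observed values or the perturbations. This covers DSPG with every step-size sequence.

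\begin{theorem}\label{thm_dspg}
Let $\ell\ge2$, $\kappa\ge8$ and $0<\varepsilon<1/d$. Say that a rule \eqref{eq_dspg} succeeds in $T$ slots if $\mathbb E\|x_T-x^*\|\le\varepsilon\|x_0-x^*\|$ on all the problems above.
\begin{itemize}
\item[(i)] With either estimator, success requires
\[
T\ge p_c^{-1}\Big(\tfrac34(\kappa/4)^\ell\log\frac1{d\varepsilon}-1\Big).
\]
\item[(ii)] With the averaged estimator, some rule succeeds in $\Ot\big(p_c^{-1}\kappa^\ell\log(1/\varepsilon)\big)$ slots.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Condition on the channel outcomes. The conditional means of the iterates obey \eqref{eq_dspg} with the averaged estimator. So the conditional mean of $x_T-x^*$ is $R(M)(x_0-x^*)$ for a matrix polynomial $R$. This polynomial satisfies \eqref{eq_cov} and fixes every vector in $\ker M$. Jensen's inequality, applied to the $d$ unit initial errors, shows that success implies $\mathbb E\|R(M)\|\le d\varepsilon$.

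Take $M(p)$ from the proof of Theorem~\ref{thm_lower} and add $1/\kappa$ to its $\ell$ diagonal entries on the cycle. The new matrix is singular at $p_0=(-1/\kappa)^\ell$. For real $p$ with $(2/\kappa)^\ell\le|p|\le2^{-\ell}$, rescale so that the cycle entries have equal modulus. The result lies in $\Mk$ and has positive diagonal, so by \eqref{eq_A} it is one of our problems.

The entry $p$ multiplies only values that were received over one fixed channel, or the initial value of that channel's sender. Hence the degree $D$ of $R$ in $p$ is at most one plus the number of deliveries on that channel. Thus $\mathbb ED\le1+p_cT$. Lemma~\ref{lem_potential}, with $b=2^{-\ell}$ and $\xi=(4/\kappa)^\ell$, and Jensen's inequality give
\[
d\varepsilon\ge\mathbb E\exp(-\tfrac43\xi D)\ge\exp\big(-\tfrac43\xi(1+p_cT)\big).
\]

(ii) Run the scheme of Theorem~\ref{thm_upper} with accuracy $\varepsilon/2$, and let $N$ be its number of queries. Hold each query point until every channel has delivered it. The total waiting time is stochastically dominated by the time needed for $d^2N$ successes in Bernoulli$(p_c)$ trials. By Chernoff's bound, the scheme finishes within $T=\lceil K(N+\log(2/\varepsilon))/p_c\rceil$ slots, except with probability $\varepsilon/2$. If it has not finished, set $x_T=x_0$.
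\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

Preset schemes with memory can solve all uniformly nondegenerate quadratic multi-agent problems without a stability assumption. In a fixed dimension, the optimal exponent of the condition number is the length of the longest feedback cycle among the agents.

These results have limits. The upper bounds assume exact arithmetic and noiseless evaluations. Their constants grow rapidly with $n$, so Algorithm~1 establishes the exponent and is not proposed as a practical method. The lower bounds do not cover coefficients that adapt to the observed values.

We have not determined whether the logarithmic factor in Theorem~\ref{thm_upper} can be removed, or whether the exponent $\ell$ can be attained without memory. The optimal number of samples under observation noise is a further natural question.

\begin{thebibliography}{99}
\bibitem{am} B. D. O. Anderson and J. B. Moore. Time-varying feedback laws for decentralized control. \emph{IEEE Trans. Automat. Control} 26, 1981.
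\bibitem{as} Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. \emph{ICML}, 2016.
\bibitem{azizian} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. \emph{AISTATS}, 2020.
\bibitem{cm} D. Chazan and W. Miranker. Chaotic relaxation. \emph{Linear Algebra Appl.} 2, 1969.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{dtt} T. A. Driscoll, K.-C. Toh and L. N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.} 40, 1998.
\bibitem{hmc} S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. \emph{Amer. Econ. Rev.} 93, 2003.
\bibitem{ibrahim} A. Ibrahim, W. Azizian, G. Gidel and I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. \emph{ICML}, 2020.
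\bibitem{lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.
\bibitem{miller} D. E. Miller. A new approach to model reference adaptive control. \emph{IEEE Trans. Automat. Control} 48, 2003.
\bibitem{nrt} N. M. Nachtigal, S. C. Reddy and L. N. Trefethen. How fast are nonsymmetric matrix iterations? \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{osborne} E. E. Osborne. On pre-conditioning of matrices. \emph{J. ACM} 7, 1960.
\bibitem{dspg} A. Ramaswamy. DSPG: Decentralized simultaneous perturbations gradient descent scheme. arXiv:1903.07050, 2019.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{sa} H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
\bibitem{spall} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control} 37, 1992.
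\bibitem{ts} S. A. Toonsi and J. S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.
\end{thebibliography}
\end{document}
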